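# Optimal Rates for Byzantine-Robust and Locally Private Federated Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study non-convex federated optimization with $n$ clients in dimension $d$, under local $\varepsilon$-differential privacy with $\varepsilon\le1$, when a fraction $\delta_{\rm byz}$ of the clients is Byzantine. Gradients may be unbounded, and their dissimilarity $\zeta$ is controlled only at the starting point. For $L$-smooth losses with initial gap $F$, the guarantee of Islamov et al. (2026) on the squared gradient norm is no smaller than order $(LF+\zeta^2)R^{2/3}$, where $R\asymp(\sqrt{d/n}+\sqrt{\delta_{\rm byz}d})/\varepsilon$. We show that the optimal error floor is

$$\Theta\big(\min\{LF,\ \rho LF+\rho^2\zeta^2\}\big),\qquad \rho\asymp\big(\sqrt{d/n}+\delta_{\rm byz}\big)/\varepsilon ,$$

with no logarithmic gap. The lower bound holds for all interactive protocols. Our algorithm satisfies pure differential privacy, collects at most $n$ bits in total, and tolerates heavy-tailed gradient noise. We also show that $L$ can be replaced by the second-order heterogeneity of the clients, at the price of one term of order $dLF/(n\varepsilon^2)$ that does not involve $\delta_{\rm byz}$. In high dimension, this term is necessary for methods that evaluate gradients at points chosen by the server.

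## 1 Introduction

In federated learning, neither side can fully trust the other. Clients randomize their messages so that the server learns little about their data, and the server must cope with clients that send arbitrary messages. The two requirements interact: the server has to amplify weak private signals, and in doing so it amplifies forged ones.

Most analyses of this interaction assume bounded gradients. Islamov et al. (2026) removed that assumption with Byz-Clip21-SGD2M. They assume $L$-smooth local losses, $\sigma$-sub-Gaussian gradient noise, and dissimilarity at most $\zeta$ at the initial point. With the privacy noise calibrated to local $(\varepsilon,\delta)$-differential privacy, their main theorem bounds the average squared gradient norm, with high probability, by

$$\widetilde O\big(\Delta_0(R+R^{2/3})\big),\qquad R=\frac{\sqrt d}{\sqrt G\,\varepsilon}+\frac{\sqrt{c_{\rm agg}\delta_{\rm byz}d}}{\varepsilon}+\sqrt{c_{\rm agg}\delta_{\rm byz}} .\tag{1}$$

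Here $G$ is the number of regular clients, $c_{\rm agg}\ge1$ is the constant of the robust aggregator, and $\Delta_0=LF+\zeta^2+\sigma(\sqrt{LF}+\zeta)$. Terms that vanish with the number of iterations are omitted.

The initial point already satisfies $\|\nabla f(x^0)\|^2\le2LF$, so (1) is informative only if $\delta_{\rm byz}\lesssim\varepsilon^2/d$. Islamov et al. leave lower bounds for their setting open, as well as heavy-tailed noise. This leads to our question:

> *Without bounded gradients, what is the smallest error that a locally private protocol can guarantee against Byzantine clients, and which properties of the losses determine it?*

**Main Contributions.** Let $\rho\asymp(\sqrt{d/n}+\delta_{\rm byz})/\varepsilon$.

- Under the assumptions behind (1), we achieve error $O(\rho LF+\rho^2\zeta^2)$, plus a term that vanishes with the number of samples (Corollary 5.2). The exponent $2/3$ becomes $1$ on $LF$ and $2$ on $\zeta^2$. The Byzantine term loses its dependence on $d$, and $\sigma$ leaves the floor.
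- Our main result, Theorem 5.1, is stronger. If each $\nabla f_i-\nabla f$ is $\ell$-Lipschitz, the floor is $O(\rho\ell F+\rho^2\zeta^2)+\widetilde O(dLF/(n\varepsilon^2))$. The theorem also covers heterogeneity and noise that are bounded only in moments.
- We prove that the first two terms are necessary for every protocol and every moment order (Theorem 5.3). In high dimension, the third is necessary for methods that evaluate gradients at server-chosen points, even when all clients are identical (Theorem 5.4).

## 2 Related Works

| Result | Error floor | Byzantine clients | Gradient noise |
|---|---|---|---|
| Islamov et al. (2025) | (1) with $\delta_{\rm byz}=0$ | no | sub-Gaussian |
| Islamov et al. (2026) | $\widetilde O(\Delta_0(R+R^{2/3}))$ | yes | sub-Gaussian |
| Theorem 5.1, $\ell=2L$ | $O(\rho LF+\rho^2\zeta^2)$ | yes | any moment above 1 |
| Theorem 5.1, any $\ell$ | $O(\rho\ell F+\rho^2\zeta^2)+\widetilde O\big(\frac{dLF}{n\varepsilon^2}\big)$ | yes | any moment above 1 |
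| Theorem 5.3 | $\Omega(\rho\ell F+\min\{\rho^2\zeta^2,LF\})$ | yes | none |

*Table 1. Locally private non-convex optimization without bounded gradients, for $\rho$ below a constant. We take $R$ from the privacy corollary of Islamov et al. (2026); their summary table displays it differently.*

**Byzantine Robust Optimization.** Tight error floors under global dissimilarity bounds are due to Karimireddy et al. (2022) and Allouah et al. (2023b). The latter use quadratics of unequal curvature as hard instances, as we do. Second-order heterogeneity is usually exploited to save communication (Szlendak et al., 2022; Patel et al., 2026). Gaucher et al. (2026) use it against Byzantine clients, for strongly convex problems without privacy.

**Differentially Private Optimization.** Arora et al. (2023) and Murata and Suzuki (2023) privatize gradient differences, building on SPIDER (Fang et al., 2018), and assume bounded gradients. Clipping around a running estimate appears in Karimireddy et al. (2021), Khirirat et al. (2023) and Islamov et al. (2025). Shrinking the clipping ball iteratively is the idea of Biswas et al. (2020). Our algorithm uses all three devices. Duchi and Rogers (2019) give estimation lower bounds for fully interactive local privacy.

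**Differentially Private and Byzantine Robust Methods.** Allouah et al. (2023a) study record-level privacy, and Xiang et al. (2026) study user-level privacy with a trusted server. Both upper bounds require bounded gradients and global dissimilarity control. For a single mean of bounded vectors, Cheu et al. (2021) show that manipulation costs $\widetilde\Theta(\delta_{\rm byz}/\varepsilon)$ among non-interactive local protocols. The quantity $\rho$ and the use of one-bit replies to limit manipulation come from their work. Our randomizer is a one-bit form of the mechanism of Duchi et al. (2018).

## 3 Preliminaries

**Problem Formulation.** The clients $[n]$ are split into a regular set $\mathcal G$ of size $G$ and a Byzantine set $\mathcal B$ of size at most $\delta_{\rm byz}n$, where $\delta_{\rm byz}<1/2$. Regular client $i$ holds a differentiable loss $f_i:\mathbb R^d\to\mathbb R$. We seek a point $\hat x$ at which

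$$f=\frac1G\sum_{i\in\mathcal G}f_i$$

has a small gradient. The split is fixed before the run and is unknown to the server. Byzantine clients know all losses, collude, and see all messages sent so far, including the regular replies of the current round. They cannot foresee future coin flips.

**Differential Privacy.** A protocol is a finite adaptive exchange of messages between the server and the clients. Messages take values in standard Borel spaces. A client's *strategy* gives the law of its next reply, given its own conversation so far.

**Definition 3.1.** Two strategies of a client are *$(\varepsilon,\delta)$-indistinguishable* if, whatever the other parties do, the resulting laws $P,P'$ of the full transcript satisfy $P(S)\le e^\varepsilon P'(S)+\delta$ and $P'(S)\le e^\varepsilon P(S)+\delta$ for all events $S$. A protocol is *$(\varepsilon,\delta)$-LDP* if, for each client, the strategies prescribed for any two losses are $(\varepsilon,\delta)$-indistinguishable.

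This protects a client's whole dataset over the whole run. Byz-Clip21-SGD2M gives the same protection, because it clips entire updates. With one record per client, the notion coincides with record-level privacy.

**Assumptions.** For a random vector $X$, write $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$, with the usual meaning for $p=\infty$. Let $I$ be uniform on $\mathcal G$, and put $h_i=\nabla f_i-\nabla f$. The constants below, and $\delta_{\rm byz}$, are public.

**Assumption 3.1.** The function $f$ is $L$-smooth and $f(x^0)-\inf f\le F$, where $L,F>0$.

**Assumption 3.2.** Regular clients can draw independent unbiased stochastic gradients with $\|\nabla f_i(x,\xi)-\nabla f_i(x)\|_r\le\sigma$ for all $x$, where $r\in(1,2]$.

**Assumption 3.3.** For some $p,q\in[1,\infty]$,

$$\|h_I(x^0)\|_p\le\zeta,\qquad \|h_I(x)-h_I(y)\|_q\le\ell\|x-y\|\quad\text{for all }x,y .$$

**Remark.** The assumptions of Islamov et al. (2026) imply ours with $p=q=\infty$, $r=2$ and $\ell=2L$. The parameter $\ell$ can be much smaller than $L$. For example, it is zero when the losses differ by linear terms.

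## 4 Algorithm Design

Fix $\varepsilon\in(0,1]$, a failure probability $\alpha\in(0,1)$ and a batch size $T$. Define

$$D=d+\log\frac8\alpha,\qquad \rho=\frac{\sqrt{D/n}+\delta_{\rm byz}}{\varepsilon},\qquad \nu=\frac{D+\log(n\varepsilon^2)}{n\varepsilon^2}.$$

If $\rho\le1$, then $n\varepsilon^2\ge D\ge1$, and $\log z\le\sqrt z$ gives $\nu\le2\rho$. Let $\widehat\nabla f_i(x)$ be an average of $T$ fresh stochastic gradients, and let $\operatorname{clip}_\tau$ be the projection onto the centred ball of radius $\tau$. Gradients at the dummy point $\bot$ are zero.

**One-Bit Probes.** Algorithm 1 estimates $\nabla f(x)-\nabla f(y)$ from a guess $w$. The server chooses a random direction and the client chooses only a sign. A Byzantine client therefore cannot aim its contribution, and no robust aggregator is needed.

> **Algorithm 1: $\mathrm{Probe}(x,y,w;\tau,m,\gamma)$**
>
> Make the following $m$ *calls*, $k=1,\dots,m$, in one round.
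>
> 1. The server draws $i$ uniformly from $[n]$ and, independently, $u\sim\mathcal N(0,I_d)$. Let $j$ be the number of earlier calls to $i$ in the whole run, and let $\kappa_j=2^{-j}\varepsilon/5$.
> 2. If regular, client $i$ computes $v=\operatorname{clip}_\tau(\widehat\nabla f_i(x)-\widehat\nabla f_i(y)-w)$. It returns a random $b\in\{\pm1\}$ with mean $\kappa_j\operatorname{sign}\langle u,v\rangle\,\|v\|/\tau$.
> 3. The server reads an invalid reply as $b=1$ and sets $Z_k=\sqrt{\pi/2}\,(\tau/\kappa_j)\,b\,u\,\mathbf 1\{2^j\le1/\gamma\}$.
>
> Return $w+\frac1m\sum_kZ_k$.

**Sampling with Decreasing Budgets.** If each client were used only once, the unused clients would form a biased sample at a point that the adversary has helped to choose. We therefore sample with replacement. Each client counts its calls and halves its budget at every call. The run makes at most $n$ calls, so the halving inflates the variance only by a constant factor.

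**Anchors and Tracking.** The gradient estimate has two parts. The vector $a$ estimates $\nabla f$ at an anchor point $y$, and $w$ estimates $\nabla f(x^t)-\nabla f(y)$. Coarse probes refresh $w$ at every step. Their errors do not accumulate, because the old value serves only as the centre for clipping. Errors accumulate only when the anchor moves, and the frequency of these moves is set by $\ell$.

**Parameters.** Put

$$\bar\zeta=\rho^{-1/p}\zeta,\qquad\bar\ell=\rho^{-1/q}\ell,\qquad\bar L=\max\{L,\bar\ell\},\qquad s=2\rho^{-1/r}\sigma T^{-(1-1/r)} .$$

For a large absolute constant $C_0$, define the target accuracy $\lambda$ by

$$\lambda^2=C_0\Big(\rho\bar\ell F+\rho^2\bar\zeta^2+\nu\bar LF+s\sqrt{\nu\bar LF}+\rho^2s^2\Big).\tag{2}$$

The remaining parameters are

$$\eta=\frac\lambda{\bar L},\quad K=\Big\lfloor\frac{\bar LF}{\lambda^2}\Big\rfloor,\quad J=\Big\lfloor\frac{2(\lambda+s)}{\bar\ell\eta}\Big\rfloor,\quad E=\Big\lfloor\frac KJ\Big\rfloor,\quad\gamma=\rho+\sqrt{\nu K},$$

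$$\tau=4(\lambda+s),\quad\tau_k=4^{-k}\sqrt{2\bar LF}+2(\bar\zeta+s),\quad m_0=\Big\lfloor\frac n4\Big\rfloor,\quad m_1=\Big\lfloor\frac n{4K}\Big\rfloor,\quad m_2=\Big\lfloor\frac n{4E}\Big\rfloor .$$

Note that $J\ge2$. If $\ell=0$, set $J=\infty$. If $E=0$, the anchor never moves and $m_2$ is not needed.

> **Algorithm 2: Byz-AnchorBit**
>
> 1. If $K=0$, return $x^0$. Otherwise set $a=w=0$ and $y=x^0$.
> 2. For $k=0,\dots,K-1$, set $a\leftarrow\mathrm{Probe}(x^0,\bot,a;\tau_k,m_1,\gamma)$.
> 3. Set $a\leftarrow\mathrm{Probe}(x^0,\bot,a;\tau_K,m_0,\rho)$.
> 4. For $t=0,\dots,K-1$:
>    - (a) Set $g^t=a+w$. If $\|g^t\|\le5\lambda$, return $x^t$. Otherwise set $x^{t+1}=x^t-\eta g^t/\|g^t\|$.
>    - (b) Set $w\leftarrow\mathrm{Probe}(x^{t+1},y,w;\tau,m_1,\gamma)$.
>    - (c) If $J$ divides $t+1$, set $a\leftarrow a+\mathrm{Probe}(x^{t+1},y,w;\tau,m_2,\rho)$, then $y\leftarrow x^{t+1}$ and $w\leftarrow0$.
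> 5. Return $x^K$.

## 5 Theoretical Analysis

**Theorem 5.1.** *There are absolute constants $c_0,C_0,C>0$ with the following property. Let Assumptions 3.1–3.3 hold, let $\varepsilon\le1$, and suppose $\rho\le c_0$. Then Algorithm 2 is $(\varepsilon,0)$-LDP. It collects at most $n$ bits in at most $3K+1$ rounds and uses at most $2nT$ stochastic gradients. Under any attack, with probability at least $1-\alpha$, its output satisfies*

$$\|\nabla f(\hat x)\|^2\le64\lambda^2\le C\Big(\rho^{1-1/q}\ell F+\rho^{2-2/p}\zeta^2+\nu LF+s\sqrt{\nu\bar LF}+\rho^2s^2\Big).$$

The last two terms vanish as $T\to\infty$. The proof is in Appendices B–D.

**Corollary 5.2.** *Suppose each regular $f_i$ is $L$-smooth, $f(x^0)-\inf f\le F$, and $\max_{i\in\mathcal G}\|h_i(x^0)\|\le\zeta$. Suppose the gradient noise $\theta$ is centred with $\mathbb E\exp(\|\theta\|^2/\sigma^2)\le e$. For all $n,d$, $\varepsilon\le1$ and $\delta_{\rm byz}<1/2$, there is an $(\varepsilon,0)$-LDP protocol that uses at most $2nT$ stochastic gradients and, with probability at least $1-\alpha$, achieves*

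$$\|\nabla f(\hat x)\|^2\le C\min\Big\{LF,\ \rho LF+\rho^2\zeta^2+\frac{\sigma^2\log(2n)}T\Big\}.$$

**Comparison to prior work.** The corollary has the same assumptions as (1). Its total sample budget is within a constant factor of that of $T$ iterations of Byz-Clip21-SGD2M. For fixed $\alpha$ we have $\rho=O(R)$, and the Byzantine part improves from $\sqrt{\delta_{\rm byz}d}/\varepsilon$ to $\delta_{\rm byz}/\varepsilon$. The Byzantine fraction for which the guarantee can be informative thus grows from order $\varepsilon^2/d$ to order $\varepsilon$.

Islamov et al. (2026) regard (1) as essentially tight, by analogy with the lower bound of Allouah et al. (2023a). That lower bound concerns record-level privacy and mean-square dissimilarity. Corollary 5.2 shows that (1) is not the optimal rate for its own problem class.

**Main Challenges in the Analysis.** Take $p=q=\infty$ and $\sigma=0$. Normalized descent finds a gradient of size $O(\lambda)$ within path length $F/\lambda$. Along this path, each $h_i$ has total variation at most $\ell F/\lambda$. Estimating these changes with relative accuracy $\rho$ gives error $\rho\ell F/\lambda$, which is acceptable once $\lambda^2\gtrsim\rho\ell F$.

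The difficulty is to keep relative accuracy $\rho$ over many adaptive rounds. If every client spread its budget over all rounds, each reply would need more amplification, and so would each forged reply. In our method a typical reply uses a constant share of the client's budget. Lemma B.3 then controls the sum of all anchor errors with one supermartingale, which avoids any loss in the number of rounds.

### 5.1 Convergence in Special Cases

We fix $\alpha$, let $T\to\infty$, and take $p=q=\infty$ unless stated otherwise.

**Many Clients.** As $n\to\infty$ with $\delta_{\rm byz}<c_0\varepsilon$, the floor becomes $O\big((\delta_{\rm byz}/\varepsilon)\ell F+(\delta_{\rm byz}/\varepsilon)^2\zeta^2\big)$. It does not depend on $d$, $L$ or $\sigma$.

**No Byzantine Clients.** The floor is $O\big(\frac{\sqrt d}{\sqrt n\varepsilon}\ell F+\frac d{n\varepsilon^2}\zeta^2+\nu LF\big)$.

**Mean-Square Heterogeneity.** For $L$-smooth local losses with only the mean-square dissimilarity at $x^0$ bounded ($p=2$), the floor is $O(\rho(LF+\zeta^2))$.

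**Weak or No Privacy.** For $\varepsilon>1$, let each client act as $\lfloor\varepsilon\rfloor$ clients with budget $1$ each. This preserves the objective, the assumptions and the Byzantine fraction. Theorem 5.1 therefore applies with $(n,\varepsilon)$ replaced by $(n\lfloor\varepsilon\rfloor,1)$. For $\delta_{\rm byz}<c_0$, letting $\varepsilon\to\infty$ gives the floor $O(\delta_{\rm byz}\ell F+\delta_{\rm byz}^2\zeta^2)$.

### 5.2 Lower Bounds

Both results use exact gradients and assume $\varepsilon\le1$ and $\delta\le\varepsilon/(20n)$. They are proved in Appendix F.

**Theorem 5.3.** *Let $d\ge2$, $\ell\le2L$, $p,q\in[1,\infty]$, and $\rho_*=\min\{1,(\sqrt{d/n}+\delta_{\rm byz})/\varepsilon\}$. For every $(\varepsilon,\delta)$-LDP protocol, there are an instance satisfying Assumptions 3.1 and 3.3 and an attack such that, with probability at least $1/10$,*

$$\|\nabla f(\hat x)\|^2\ge c\Big(\rho_*^{1-1/q}\ell F+\min\{\rho_*^{2-2/p}\zeta^2,\ LF\}\Big).$$

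*Here $c>0$ is absolute. The local losses are strongly convex quadratics, and for $q=\infty$ each of them is $L$-smooth.*

With $p=q=\infty$ and $\ell=2L$, this matches the floor of Corollary 5.2 up to a constant, for any fixed $\alpha<1/10$.

A protocol is a *$Q$-query protocol* if the server announces at most $Q$ points, the last being its output, and regular clients access their losses only through values and gradients at points already announced. Byz-Clip21-SGD2M is such a protocol. So is Algorithm 2, with $Q\le n$.

**Theorem 5.4.** *There are absolute constants $c,C>0$ such that the following holds. Let $\Lambda=n\varepsilon^2/d\ge1$ and $d\ge C\Lambda^2\log(2Q\Lambda)$. For every $(\varepsilon,\delta)$-LDP $Q$-query protocol, there is an $f$ satisfying Assumption 3.1 such that, when all clients are regular and hold $f$,*

$$\|\nabla f(\hat x)\|^2\ge c\,\frac{d}{n\varepsilon^2}\,LF\quad\text{with probability at least }3/4 .$$

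For $Q\ge n$, the dimension condition implies $\nu\asymp d/(n\varepsilon^2)$ at fixed $\alpha$. In this regime, all three floor terms of Theorem 5.1 are optimal among $Q$-query protocols, up to the trivial cap $2LF$.

## 6 Conclusion and Limitations

We determined the optimal error floor in the setting of Islamov et al. (2026). We also showed that the cost of Byzantine clients is governed by first- and second-order heterogeneity.

Several limitations remain. (i) The algorithm needs the problem constants and uses mini-batches. Its numerical constants are not optimized, and we report no experiments. (ii) We do not claim that the terms vanishing with $T$ are optimal. (iii) The lower bounds cover only $\varepsilon\le1$. (iv) When $\ell$ and $\zeta$ are so small that $\nu LF$ dominates, optimality is proved only under the conditions of Theorem 5.4. Local optimization steps may do better there.

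# Appendix

## A Notation

The letters $c,C$ denote positive absolute constants that may change between occurrences. Symbols introduced in Appendix F are local to their subsection. We use three standard facts.

- An $L$-smooth $f$ satisfies $\|\nabla f(x)\|^2\le2L(f(x)-\inf f)$.
- There is a set of at most $5^d$ unit vectors $\mathbf e$ such that $\|z\|\le2\max_{\mathbf e}\langle z,\mathbf e\rangle$ for all $z\in\mathbb R^d$.
- (Cap bound.) If $u$ is uniform on the unit sphere of $\mathbb R^k$ and $\|x\|=1$, then $\mathbb P(\langle u,x\rangle\ge t)\le e^{-kt^2/2}$ for $t>0$.

## B Useful Lemmas

We say that a random vector $X$ *has radius* $\tau$ if $\mathbb E(\|X\|-\tau)_+\le\rho\tau$.

**Lemma B.1.**

1. *If $X$ has radius $\tau$, it has every larger radius, and $\|\mathbb E\operatorname{clip}_\tau(X)-\mathbb EX\|\le\rho\tau$.*
2. *If $X,X'$ have radii $\tau,\tau'$, then $X+X'$ has radius $\tau+\tau'$.*
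3. *For every $k\in[1,\infty]$, $X$ has radius $\rho^{-1/k}\|X\|_k$.*
4. *The vectors $h_I(x^0)$, $h_I(x)-h_I(y)$ and $\widehat\nabla f_I(x)-\nabla f_I(x)$ have radii $\bar\zeta$, $\bar\ell\|x-y\|$ and $s$, respectively.*

*Proof.* Part 1 follows from $\|X-\operatorname{clip}_\tau(X)\|=(\|X\|-\tau)_+$, and part 2 from the triangle inequality. Part 3 is immediate if $k=\infty$ or $X=0$. Otherwise it follows from $(t-\tau)_+\le t^k/\tau^{k-1}$.

For part 4, only the noise needs an argument. Independent centred real variables satisfy $\mathbb E|\sum Y_k|^r\le2\sum\mathbb E|Y_k|^r$ (von Bahr and Esseen, 1965). This extends to vectors, because $\|z\|^r$ is a fixed multiple of $\mathbb E|\langle u,z\rangle|^r$ for a standard Gaussian $u$. Hence $\|\widehat\nabla f_I(x)-\nabla f_I(x)\|_r\le2\sigma T^{-(1-1/r)}$, and part 3 applies. ∎

Algorithm 2 makes at most $2Km_1+m_0+Em_2\le n$ calls. We regard the called indices as an initial segment of $n$ independent uniform draws. Let $N_i$ count the occurrences of $i$ among all $n$ draws.

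**Lemma B.2.** *With probability at least $1-\alpha/4$,*

$$\frac1n\sum_{i=1}^n\min\{4^{N_i},\rho^{-2}\}\le42,\qquad\frac1n\sum_{i\in\mathcal B}\min\{2^{N_i},\rho^{-1}\}\le7\varepsilon\rho.\tag{3}$$

*Proof.* Multinomial counts are negatively associated (Dubhashi and Ranjan, 1998). In particular, $\mathbb E\prod_i\psi_i(N_i)\le\prod_i\mathbb E\psi_i(N_i)$ for nonnegative nondecreasing $\psi_i$. Let the $\phi_i$ be nondecreasing with values in $[0,M]$. Since $e^z\le1+2z$ on $[0,1]$,

$$\mathbb E\exp\Big(\sum_i\phi_i(N_i)/M\Big)\le\exp\Big(2\sum_i\mathbb E\phi_i(N_i)/M\Big).$$

By Markov's inequality, $\sum_i\phi_i(N_i)\le2\sum_i\mathbb E\phi_i(N_i)+MD$ except with probability $\alpha/8$. Apply this to the two sums in (3), using $\mathbb Ez^{N_i}\le e^{z-1}$, $D\le n\varepsilon^2\rho^2$ and $\delta_{\rm byz}\le\varepsilon\rho$. The resulting bounds are $2e^3+1\le42$ and $(2e+1)\varepsilon\rho\le7\varepsilon\rho$. ∎

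For a probe with arguments $(x,y,w;\tau,m,\gamma)$, let $\hat\mu$ be its output and let $\mu=\nabla f(x)-\nabla f(y)$ be its target. With the arguments held fixed, set

$$V=\widehat\nabla f_I(x)-\widehat\nabla f_I(y)-w,\qquad\bar\mu=w+\mathbb E\operatorname{clip}_\tau(V).$$

The probe is *well centred* if $V$ has radius $\tau$. In that case $\|\bar\mu-\mu\|\le\rho\tau$.

**Lemma B.3.** *Fix $\tau>0$, $m,M\ge1$, $\gamma\in[\rho,1]$ and $\alpha'\in(0,1)$. Consider a family of at most $M$ probes with parameters $(\tau,m,\gamma)$, where membership is decided before each probe starts. Outside an event of probability $\alpha'$, if (3) holds, then every initial segment of the family satisfies*

$$\Big\|\sum(\hat\mu-\bar\mu)\Big\|\le C\tau\Big(M\gamma+\frac{d+\log(1/\alpha')}{m\gamma\varepsilon^2}\Big).$$

*Proof.* By scaling, take $\tau=1$. Fix a unit vector $\mathbf e$. For each call, put $W=2^j\mathbf 1\{2^j\le1/\gamma\}$ and $g=\langle u,\mathbf e\rangle$, and define

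$$X=\begin{cases}\langle Z,\mathbf e\rangle,&i\in\mathcal G,\\ \sqrt{\pi/2}\,(5W/\varepsilon)\,|g|,&i\in\mathcal B.\end{cases}$$

Then $\langle Z,\mathbf e\rangle\le X$ and $|X|\le7W|g|/\varepsilon$.

Reveal the calls one at a time, but reveal Byzantine replies only at the end of their round. The variable $X$ does not depend on the Byzantine replies of its own round. It is therefore adapted, even though those replies may depend on the entire round. The expectations below are conditional on the past. Given the past, $i$ is uniform and $g$ is an independent standard Gaussian.

Suppose the current call counts satisfy the inequalities in (3). Then

$$\mathbb EW^2\le42,\qquad\mathbb P(2^j>1/\gamma)\le42\gamma^2,\qquad\mathbb E[W\mathbf 1\{i\in\mathcal B\}]\le7\varepsilon\rho .$$

For $v\ne0$ we have $\mathbb E[u\operatorname{sign}\langle u,v\rangle]=\sqrt{2/\pi}\,v/\|v\|$. So a regular call that is not discarded has $\mathbb E[Z\mid i,v]=v$, and $\|v\|\le1$. Accounting for the factor $G/n$, the discarded calls and the Byzantine calls, in that order, we get

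$$\mathbb EX\le\langle\bar\mu-w,\mathbf e\rangle+\delta_{\rm byz}+42\gamma^2+35\rho\le\langle\bar\mu-w,\mathbf e\rangle+78\gamma .$$

Let $t=\gamma\varepsilon^2/7$, so that $|tX|\le\gamma\varepsilon W|g|\le|g|$. Using $e^z\le1+z+z^2e^{|z|}/2$ and $\mathbb E[g^2e^{|g|}]\le7$,

$$\mathbb Ee^{tX}\le1+t\,\mathbb EX+147\gamma^2\varepsilon^2\le\exp\big(t\langle\bar\mu-w,\mathbf e\rangle+Ct\gamma\big).$$

Hence $\exp\big(t\sum(X-\langle\bar\mu-w,\mathbf e\rangle-C\gamma)\big)$ is a supermartingale. The sum runs over those calls of the family that are made while the current counts satisfy (3). Counts only increase, so on the event (3) these are all the calls of the family.

Apply Ville's maximal inequality and take a union bound over the $5^d$ directions. Except with probability $\alpha'$, all partial sums in all these directions obey

$$\sum\langle Z-(\bar\mu-w),\mathbf e\rangle\le C\gamma Mm+t^{-1}\log(5^d/\alpha').$$

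Dividing by $m$ proves the lemma. ∎

## C Descent Lemmas

In this appendix, $K\ge1$, $c_0\le1/2$ and $C_0\ge4$. By (2), $\nu K\le1/C_0$. Thus $\gamma\in[\rho,1]$ and $K\le n\varepsilon^2/4$. It follows that $m_0\ge n/8$, $m_1\ge n/(8K)$ and, when $E\ge1$, $m_2\ge n/(8E)$.

**Lemma C.1.** *There is an absolute $C_1\ge1$, independent of $c_0$ and $C_0$, such that with probability at least $1-\alpha$ all of the following hold.*

1. *Every well-centred probe in line 2 or 4(b) has error $\|\hat\mu-\mu\|$ at most $C_1\gamma$ times its clipping radius.*
2. *If the probe in line 3 is well centred, its error is at most $C_1\rho\tau_K$.*
3. *Every initial segment of the probes in line 4(c) that consists of well-centred probes has $\|\sum(\hat\mu-\mu)\|\le C_1E\rho\tau$.*

*Proof.* Apply Lemma B.3 separately to each of the at most $2K$ probes in part 1, with $M=1$ and $\alpha'=\alpha/(8K)$. Here

$$\frac{D+\log K}{m_1\gamma\varepsilon^2}\le\frac{8K\nu}\gamma\le8\gamma .$$

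For parts 2 and 3, apply it with $\rho$ in place of $\gamma$, with $\alpha'=\alpha/8$, and with $M=1$ and $M=E$ respectively. Here $D/(m_0\rho\varepsilon^2)\le8\rho$ and $D/(m_2\rho\varepsilon^2)\le8E\rho$.

Finally, add the clipping bias, which is at most $\rho$ times the radius for each well-centred probe. Including Lemma B.2, the failure probabilities sum to at most $3\alpha/4$. ∎

We now fix $c_0$ and $C_0$. From (2) and $\sqrt{\nu K}\le\sqrt{\nu\bar LF}/\lambda$,

$$\gamma\tau=4(\rho+\sqrt{\nu K})(\lambda+s)\le4\big(c_0+3C_0^{-1/2}\big)\lambda .$$

From $\bar LF<(K+1)\lambda^2$ we get $4^{-K}\sqrt{2\bar LF}\le\lambda$, and so

$$\rho\tau_K\le\rho(\lambda+2\bar\zeta+2s)\le\big(c_0+4C_0^{-1/2}\big)\lambda .$$

From $J\ge\tau/(4\bar\ell\eta)$ and $K\eta\le F/\lambda$,

$$E\rho\tau\le4\rho\bar\ell K\eta\le4\rho\bar\ell F/\lambda\le4\lambda/C_0 .$$

Choose $c_0$ small enough and $C_0$ large enough that

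$$C_1\gamma\tau\le\lambda,\qquad C_1\rho\tau_K\le\lambda,\qquad C_1E\rho\tau\le\lambda .\tag{4}$$

Since $\tau\ge4\lambda$, this also gives $C_1\gamma\le1/4$.

**Lemma C.2.** *On the event of Lemma C.1, $\|g^t-\nabla f(x^t)\|\le3\lambda$ at every iteration.*

*Proof.* We first show by induction that, just before the probe with radius $\tau_k$,

$$\|a-\nabla f(x^0)\|\le\tau_k-\bar\zeta-s .$$

For $k=0$ this follows from $\|\nabla f(x^0)\|\le\sqrt{2LF}$. Suppose it holds for $k$. The vector $V$ is the sum of $\nabla f(x^0)-a$, $h_I(x^0)$ and one noise term, so the probe is well centred by Lemma B.1. For $k<K$, the new error is at most $\tau_k/4\le\tau_{k+1}-\bar\zeta-s$. For $k=K$, (4) shows that line 3 ends with $\|a-\nabla f(x^0)\|\le\lambda$.

Next we show by induction that, at the start of iteration $t$, all earlier probes were well centred and

$$\|a-\nabla f(y)\|\le2\lambda,\qquad\|w-(\nabla f(x^t)-\nabla f(y))\|\le\lambda .\tag{5}$$

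This holds for $t=0$. A step changes $\nabla f$ by at most $L\eta\le\lambda$, and $\|x^{t+1}-y\|\le J\eta$. In line 4(b),

$$V=[\nabla f(x^{t+1})-\nabla f(y)-w]+[h_I(x^{t+1})-h_I(y)]+\text{two noise terms}.$$

This vector has radius $2\lambda+\bar\ell J\eta+2s\le\tau$. The probe is therefore well centred, and by (4) the new $w$ has error at most $\lambda$.

If line 4(c) is executed, its probe is well centred for the same reason. The targets of the probes in line 4(c) telescope to $\nabla f(x^{t+1})-\nabla f(x^0)$. Hence the new $a$ differs from $\nabla f(x^{t+1})$ by at most $\lambda+C_1E\rho\tau\le2\lambda$, and the reset value $w=0$ is exact. This proves (5), which implies the lemma. ∎

## D Proof of Theorem 5.1

**Privacy.** Consider a client's reply after $j$ earlier calls. Whatever the data and the conversation, each of its two values has probability in $[(1-\kappa_j)/2,(1+\kappa_j)/2]$. Since $\kappa_j\le1/5$, changing the loss changes this probability by a factor of at most $(1+\kappa_j)/(1-\kappa_j)\le e^{5\kappa_j/2}$. The likelihood ratio of the transcript is thus at most $\exp(\frac52\sum_{j\ge0}\kappa_j)=e^\varepsilon$. This uses none of the assumptions and does not require an honest server.

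**Cost.** There are at most $2K+1+E\le3K+1$ probes and at most $n$ calls. Each call uses one bit and at most $2T$ stochastic gradients.

**Accuracy.** If $K=0$, then $\|\nabla f(x^0)\|^2\le2\bar LF<2\lambda^2$. Otherwise, work on the event of Lemma C.1. If line 4(a) returns $x^t$, Lemma C.2 gives $\|\nabla f(x^t)\|\le8\lambda$. If it takes a step, then

$$f(x^{t+1})\le f(x^t)-\eta(\|g^t\|-3\lambda)+\frac{L\eta^2}2\le f(x^t)-\frac{\lambda^2}{\bar L}.$$

If all $K$ steps are taken, then $f(x^K)-\inf f\le F-K\lambda^2/\bar L<\lambda^2/\bar L$, so $\|\nabla f(x^K)\|^2\le2\lambda^2$.

In every case $\|\nabla f(\hat x)\|^2\le64\lambda^2$. The second inequality of the theorem follows from (2) and $\nu\bar L\le\nu L+2\rho\bar\ell$. ∎

## E Proof of Corollary 5.2

If $\rho>c_0$, return $x^0$. Then $\|\nabla f(x^0)\|^2\le2LF\le(2/c_0)\rho LF$.

Suppose $\rho\le c_0$. The proof of Theorem 5.1 uses $s$ only as a radius of the mini-batch noise $\bar\theta$. For sub-Gaussian noise,

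$$\mathbb P\big(\|\bar\theta\|\ge(\sqrt2+2t)\sigma/\sqrt T\big)\le e^{-t^2/3}\qquad(t\ge0),$$

by Juditsky and Nemirovski (2008); the same inequality is stated in Appendix B of Islamov et al. (2026). Hence $\|\bar\theta\|_k\le C\sigma\sqrt{k/T}$ for $k\ge1$. Take $k=\log(2n)$. Since $\rho\ge n^{-1/2}$, Lemma B.1 allows $s=C\sigma\sqrt{\log(2n)/T}$.

Apply the theorem with this $s$, with $p=q=\infty$ and with $\ell=2L$. Then use $s\sqrt{2\nu LF}\le s^2+\nu LF$ and $\nu\le2\rho$. If the resulting bound exceeds $2LF$, return $x^0$ instead. ∎

## F Proofs of the Lower Bounds

We serialize the protocol, so that one client replies at a time and its identity is determined before it replies. We take $x^0=0$.

### F.1 Changing the Strategies of All Clients

The next lemma is a version of group privacy in the local model (Bun et al., 2018) and of concurrent composition (Lyu, 2022; Vadhan and Zhang, 2023). We give a direct proof that allows continuous messages.

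**Lemma F.1.** *Suppose each client has two $(\varepsilon',\delta')$-indistinguishable strategies, labelled $0$ and $1$, where $\varepsilon'\le1$. Let $P^b$ be the law of the transcript when all clients use strategy $b$, and let $H=n(\varepsilon'^2+\delta')$. Then for every event $S$,*

$$P^1(S)\le e^{C(H+\sqrt H)}P^0(S)+2n\delta'+1/20 .$$

*Proof.* Work under $P^1$. Let $w_i^t$ be the product of the density ratios, strategy $0$ over strategy $1$, of client $i$'s replies up to time $t$. It is a nonnegative supermartingale. The map $w\mapsto(1-w)/(1+w)$ is convex and decreasing, so $z_i^t=(1-w_i^t)/(1+w_i^t)$ is a submartingale in $[-1,1]$ that starts at $0$. We drop $t$ for final values.

Let $p_1$ be the transcript density under $P^1$, and let $p_0$ be the density after switching only client $i$ to strategy $0$. Then $z_i=(p_1-p_0)/(p_1+p_0)$ almost surely, and we use this formula to define $z_i$ wherever $p_1+p_0>0$. With $\Delta_i=\int(p_1+p_0)z_i^2$, we have $\mathbb Ez_i=\Delta_i/2$ and $\mathbb Ez_i^2\le\Delta_i$.

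Put $t_0=\tanh(\varepsilon'/2)$. Then

$$p_1-e^{\varepsilon'}p_0=\tfrac12(1+e^{\varepsilon'})(p_1+p_0)(z_i-t_0).$$

Indistinguishability in both directions therefore gives $\int(p_1+p_0)(|z_i|-t_0)_+\le2\delta'$. Since $z^2\le t_0^2+2(|z|-t_0)_+$ on $[-1,1]$, we obtain $\Delta_i\le2t_0^2+4\delta'\le4H/n$.

Write the Doob decomposition as $z_i^t=M_i^t+A_i^t$, with $A_i^t$ predictable and nondecreasing. Then $\mathbb EA_i=\Delta_i/2$, and

$$\mathbb EM_i^2\le\sum_t\mathbb E(z_i^t-z_i^{t-1})^2=\mathbb Ez_i^2-2\sum_t\mathbb E\big[z_i^{t-1}(A_i^t-A_i^{t-1})\big]\le2\Delta_i .$$

The martingales $M_i$ are orthogonal, because only one of them moves at a time. Hence $\mathbb E|\sum_iz_i|\le\sqrt{8H}+2H$. Also $\mathbb E\sum_iz_i^2\le4H$.

The event $\{z_i>3/4\}=\{p_1>7p_0\}$ has probability at most $\delta'/(1-e/7)\le2\delta'$. For $z_i\le3/4$ we have $-\log w_i=\log\frac{1+z_i}{1-z_i}\le2z_i+z_i^2$. By Markov's inequality, $\prod_iw_i\ge e^{-C(H+\sqrt H)}$ outside an event of probability $2n\delta'+1/20$. The lemma follows from $P^0(S)\ge\mathbb E[\mathbf 1_S\prod_iw_i]$. ∎

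### F.2 Proof of Theorem 5.3

Let $\mathcal V$ be a maximal set of unit vectors in $\mathbb R^{d-1}$ with pairwise inner products at most $1/2$. The caps $\{u:\langle u,v\rangle>1/2\}$, $v\in\mathcal V$, cover the sphere. So $|\mathcal V|\ge\max\{2,e^{d/16}\}$.

Attach a loss to each *type* in $\{0\}\cup\mathcal V$. In our instances, a set $\mathcal A\subseteq\mathcal G$ of *active* clients has a common type $v\in\mathcal V$, and the other regular clients have type $0$. Put $\hat\theta=|\mathcal A|/G$.

**Lemma F.2.** *There is $\theta\in[c\rho_*,1]$, depending only on $n,d,\varepsilon,\delta_{\rm byz}$, with the following property. For any losses attached to the types and any $(\varepsilon,\delta)$-LDP protocol with output $\hat v\in\mathcal V$, there are $v$, $\mathcal A$, $\mathcal B$ and an attack such that $|\mathcal B|\le\delta_{\rm byz}n$, $\hat\theta\in[\theta/2,3\theta]$ and $\mathbb P(\hat v\ne v)\ge1/10$.*

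*Proof.* For a small absolute $c_1$, let

$$\theta_1=c_1\min\{1,\sqrt{d/n}/\varepsilon\},\qquad\theta_2=c_1\min\{1,\delta_{\rm byz}/\varepsilon\},\qquad\theta_0=\max\{\theta_1,\theta_2\}\ge c_1\rho_*/2 .$$

Suppose first that $n\theta_0<100$. Take $\theta=1/n$, one active client and no Byzantine clients. If the protocol succeeded with probability above $0.9$ for two different values of $v$, privacy would give $0.9<0.1e+\delta$, which is false.

Now suppose $n\theta_0\ge100$, and take $\theta=\theta_0$. Draw $v$ uniformly from $\mathcal V$, and make each client active independently with probability $\theta$. By Chebyshev's inequality, $|\mathcal A|\in[n\theta/2,3n\theta/2]$ except with probability $0.04$. Let $P^0$ be the transcript law when all clients have type $0$.

In each case below, we show that $\mathbb P(\hat v=v)\le0.8$, and that $|\mathcal B|\le\delta_{\rm byz}n$ except with probability $7c_1$. When both size conditions hold, $G\ge n/2$ gives $\hat\theta\in[\theta/2,3\theta]$. Averaging then yields a fixed admissible choice of $v,\mathcal A,\mathcal B$ with error probability at least $0.2-0.04-7c_1\ge0.1$.

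**Case $\theta=\theta_1$.** Take $\mathcal B=\emptyset$. The mixed strategy "type $v$ with probability $\theta$, otherwise type $0$" is $(2\theta\varepsilon,\theta\delta)$-indistinguishable from type $0$. This follows from $1+\theta(e^\varepsilon-1)\le e^{2\theta\varepsilon}$ and $1-\theta+\theta e^{-\varepsilon}\ge e^{-\theta\varepsilon}$.

In Lemma F.1 we then have $H\le5c_1d$. For small $c_1$, the multiplicative factor is at most $e^{d/32}\le|\mathcal V|^{1/2}$. Apply the lemma to $S=\{\hat v=v\}$ and average over $v$. This gives

$$\mathbb P(\hat v=v)\le|\mathcal V|^{-1/2}+c_1+0.05\le0.8 .$$

**Case $\theta=\theta_2$.** We extend the masking idea of Cheu et al. (2021) to interactive protocols. Label the clients independently: active with probability $\theta$, Byzantine with probability $\theta(e^{2\varepsilon}-1)\le7c_1\delta_{\rm byz}$, and type $0$ otherwise. Markov's inequality gives the claim about $|\mathcal B|$.

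Given a client's conversation, let $k_0$ and $k_v$ be the densities of its next reply under types $0$ and $v$, with respect to a common measure. Attach to the conversation a number $\beta\in[0,1]$, initially $e^{-2\varepsilon}$. After reply $y$, update it to

$$\beta'(y)=\begin{cases}\beta k_v(y)/k_0(y),&\beta k_v(y)\le k_0(y),\\0,&\text{otherwise,}\end{cases}$$

where $0/0=0$. A Byzantine client replies with density proportional to $(1-\beta'(y))k_0(y)$. If this function has integral zero, it replies arbitrarily.

Consider a modified experiment in which an active client *defects* upon drawing a $y$ with $\beta k_v(y)>k_0(y)$. It discards that $y$ and follows the Byzantine rule from this reply onward.

Condition on a client being active or Byzantine. We claim that its replies have density $k_0$, and that $\beta$ is the conditional probability, given its conversation, that it is active and has not defected. Initially this probability is $\theta/(\theta e^{2\varepsilon})=e^{-2\varepsilon}$. Inductively, the client sends $y$ as an undefected active client with density $\beta'(y)k_0(y)$. The remaining probability is $\int(1-\beta')k_0$, and it is spread with density $(1-\beta'(y))k_0(y)$. The two densities sum to $k_0$, and the new conditional probability is $\beta'(y)$. This proves the claim. The modified transcript thus has law $P^0$ for every $v$.

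The two experiments agree until the first defection. For an active client, defection corresponds in the original experiment to the event $S$ that its likelihood ratio, type $v$ over type $0$, ever exceeds $e^{2\varepsilon}$. Fix the strategies of all other clients, and let $P_v,P_0$ be the transcript laws for this client's two types. Stopping at the first exceedance gives $P_0(S)\le e^{-2\varepsilon}P_v(S)$. Privacy then gives $P_v(S)\le e^{-\varepsilon}P_v(S)+\delta$, so $P_v(S)\le2\delta/\varepsilon\le1/(10n)$. A union bound yields $\mathbb P(\hat v=v)\le1/|\mathcal V|+0.1\le0.8$. ∎

*Proof of Theorem 5.3.* Write $x=(x_1,y)\in\mathbb R\times\mathbb R^{d-1}$. From the output $\hat x=(\hat x_1,\hat y)$, decode $\hat v$ as a maximizer of $\langle\hat y,\cdot\rangle$ over $\mathcal V$. If $\|\hat y-tv\|<t/2$ for some $t>0$, the angle between $\hat y$ and $v$ is below $30^\circ$, so $\hat v=v$. Also, for every $k\in[1,\infty]$,

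$$\|\mathbf 1\{I\in\mathcal A\}-\hat\theta\|_k\le2\hat\theta^{1/k}\le6\theta^{1/k}.\tag{6}$$

**The term in $\zeta$.** Assume $\zeta>0$. Let $a=\min\{\zeta\theta^{-1/p}/6,\ \sqrt{LF}/(3\theta)\}$ and

$$f_i(x)=\tfrac L2\|x\|^2-a\,\mathbf 1\{i\in\mathcal A\}\langle v,y\rangle .$$

Each $h_i$ is constant, (6) gives $\|h_I(0)\|_p\le\zeta$, and the initial gap is $a^2\hat\theta^2/(2L)\le F$. If $\hat v\ne v$, then

$$\|\nabla f(\hat x)\|\ge\|L\hat y-a\hat\theta v\|\ge a\hat\theta/2\ge a\theta/4 .$$

The square of the right side is at least $c\min\{\theta^{2-2/p}\zeta^2,LF\}$.

**The term in $\ell$.** Assume $\ell>0$. Let $k=\ell\theta^{-1/q}/8$, $\mu=k\theta/4$, $g=\sqrt{2\mu F}$, and

$$f_i(x)=-gx_1+\tfrac\mu2\|x\|^2+\tfrac k4\,\mathbf 1\{i\in\mathcal A\}\,\|y-x_1v\|^2 .$$

All local gradients agree at $0$. The Hessian of $\frac k4\|y-x_1v\|^2$ has norm $k$, so (6) gives Assumption 3.3. The smoothness constant of $f$ is at most $\mu+3\theta k\le\ell/2\le L$. For $q=\infty$, that of each $f_i$ is at most $\mu+k\le L$. The initial gap is at most $g^2/(2\mu)=F$.

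Put $\mu'=k\hat\theta/2\ge\mu$. Solving $\nabla f=0$ shows that the minimizer has $y$-component $tv$, where

$$t=\frac{g\mu'}{\mu(\mu+2\mu')}\ge\frac g{3\mu}.$$

If $\hat v\ne v$, then $\mu$-strong convexity gives $\|\nabla f(\hat x)\|\ge\mu t/2\ge g/6$. The square of $g/6$ is $\theta^{1-1/q}\ell F/576$.

Apply Lemma F.2 to whichever family gives the larger bound. ∎

### F.3 Proof of Theorem 5.4

We modify the chain of Carmon et al. (2020) so that each new direction is revealed only after a query correlates substantially with the previous one. The smooth indicator of the last active coordinate follows Arjevani et al. (2023). Tyurin (2025) proves a related communication lower bound for identical clients, for methods based on random sparsification.

**The chain.** We use the following facts from Carmon et al. (2020, Lemmas 1 and 2). There is a smooth $\Gamma:\mathbb R^2\to\mathbb R$, bounded together with its first and second derivatives, such that $\Gamma(t,\cdot)=0$ for $|t|\le1/2$. For $z\in\mathbb R^K$, set $z_0=1$ and $\phi(z)=\sum_{j=1}^K\Gamma(z_{j-1},z_j)$. Then

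$$|z_K|<1\ \Longrightarrow\ \text{some }j\text{ has }|z_j|<1\text{ and }|\partial_j\phi(z)|>1.\tag{7}$$

**Construction.** Let $K=\lceil C_2\Lambda\rceil$ for a large absolute $C_2$. The dimension condition ensures $K\le d/2$. For an orthonormal frame $U=(u_1,\dots,u_K)$, put $z_j=\langle u_j,x\rangle$. Let $\Pi_k$ be the projection onto the orthogonal complement of $u_1,\dots,u_k$.

Fix a smooth nonincreasing $\chi$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Let $\vartheta(t)=2(1-\chi(16t^2))$, and define

$$\Theta_j(z)=\chi\Big(\sum_{i\ge j}\vartheta(z_i)\Big),\qquad\Xi(z)=\sum_{j=1}^K\Theta_j(z)\big[\Gamma(z_{j-1},0)-\Gamma(z_{j-1},z_j)\big].$$

Since $\vartheta\ge0$ and $\vartheta''$ is bounded, $(\vartheta')^2\le C\vartheta$. So the gradient and Hessian of $\Theta_j$ are bounded independently of $K$. The $j$-th summand of $\Xi$ is supported where $|z_{j-1}|\ge1/2$ and $|z_i|\le8^{-1/2}$ for all $i\ge j$. These sets are disjoint. Hence $\Xi$, $\nabla\Xi$ and $\nabla^2\Xi$ are bounded by absolute constants.

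Fix an absolute $A\ge\sup|\chi'|\cdot\sup|\Xi|$. Then choose $a=c_3/\sqrt K$ with $c_3\le1/4$ small, and $B=C_3\sqrt K$ with $C_3$ large. Let $\omega(t)=t^2\chi(t^2/a^2)$. It equals $t^2$ on $[-a,a]$ and satisfies

$$0\le\omega(t)\le\min\{t^2,2a^2\},\qquad|\omega'|\le Ca,\qquad|t\omega'(t)|\le Ca^2,\qquad|\omega''|\le C .$$

Define

$$\Sigma=\sum_j\big(z_j^2-\omega(z_j)\big),\qquad\varrho=\|x\|^2-\Sigma=\|\Pi_Kx\|^2+\sum_j\omega(z_j),\qquad\tilde\phi=\phi+(1-\chi(\varrho))\,\Xi,$$

$$f_U(x)=\big(A+\tfrac14\big)\|x\|^2+\chi\big(\|x\|^2/B^2\big)\,\big(\tilde\phi-A\Sigma\big).$$

**Step 1: smoothness and gap.** The Hessian of $\varrho$ is bounded, and $\|\nabla\varrho\|\le C$ wherever $\varrho\le2$. The Hessian of $\phi$ is tridiagonal with bounded entries. Hence $|\tilde\phi|\le CK$, $\|\nabla\tilde\phi\|\le C\sqrt K$ and $\|\nabla^2\tilde\phi\|\le C$.

On $\|x\|\le\sqrt2B$, the value, gradient and Hessian of $\tilde\phi-A\Sigma$ are $O(B^2)$, $O(B)$ and $O(1)$. Those of the cutoff are $O(1)$, $O(B^{-1})$ and $O(B^{-2})$. So $f_U$ is $C$-smooth. Since $0\le\Sigma\le\|x\|^2$, we also have $f_U(0)-\inf f_U\le CK$.

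**Step 2: location of small gradients.** We show that

$$\|\nabla f_U(x)\|<1/4\ \Longrightarrow\ \|x\|<B\ \text{ and }\ |z_K|\ge1.\tag{8}$$

Suppose $\|x\|\ge B$. We have $\chi'\le0$, $\Sigma\ge0$ and $\langle x,\nabla\Sigma\rangle\le2\|x\|^2+CKa^2$. For large $C_3$, these give

$$\langle x,\nabla f_U(x)\rangle\ge\tfrac12\|x\|^2-C\sqrt K\|x\|-CK\ge\|x\| .$$

Suppose $\|x\|<B$. Then $f_U=\frac14\|x\|^2+A\varrho+\tilde\phi$ near $x$, and

$$\Pi_K\nabla f_U(x)=\big(\tfrac12+2A-2\chi'(\varrho)\Xi\big)\Pi_Kx .$$

The scalar factor is at least $1/2$. A gradient norm below $1/4$ thus forces $\|\Pi_Kx\|<1/2$, and so $\varrho<1/4+2c_3^2<1$. It follows that $\tilde\phi=\phi$ near $x$. If $|z_K|<1$, then (7) gives a $j$ with $|\langle u_j,\nabla f_U(x)\rangle|>1-\frac12-CAa\ge\frac14$, for small $c_3$. This proves (8).

**Step 3: what a query reveals.** Say that $x$ *opens* $k$ if $|z_k|>1/2$ and $\|\Pi_kx\|^2<2$. This condition involves only $u_1,\dots,u_k$.

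Let $1\le k<K$, and suppose $|z_j|<a$ for all $j>k$. Near $x$, the functions $\Sigma$, $\varrho$ and $\Theta_j$ then involve only $u_1,\dots,u_k$. Moreover, $\Theta_{k+1}=1$ and $\varrho\ge\|\Pi_kx\|^2$. The terms of $\tilde\phi$ with index above $k+1$ vanish, and those with index $k+1$ sum to

$$\Gamma(z_k,0)+\chi(\varrho)\big[\Gamma(z_k,z_{k+1})-\Gamma(z_k,0)\big].$$

Unless $x$ opens $k$, the last product and its gradient vanish at $x$. So the value and gradient of $f_U$ at $x$ are given by a formula that involves only $u_1,\dots,u_k$, together with $u_{k+1}$ if $x$ opens $k$. For $\|x\|\ge\sqrt2B$, they do not involve $U$ at all.

**Step 4: a successful run opens every index.** Draw $U$ uniformly. Consider an idealized run with a level $k$, initially $1$. Queries of norm at least $\sqrt2B$, and all queries at level $K$, are answered exactly. Any other query is answered by the formula of Step 3, and the level rises by one if the query opens $k$.

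In this run, the history and the next query depend on $U$ only through $u_1,\dots,u_k$, where $k$ is the current level. Conditionally on them, each $u_j$ with $j>k$ is uniform on the unit sphere of a subspace of dimension at least $d/2$. By the cap bound, the probability that some query of norm below $\sqrt2B$ has $|z_j|\ge a$ for some $j$ above the current level is at most

$$2QK\exp\big(-da^2/(8B^2)\big)=2QK\exp(-cd/K^2)\le0.05 .$$

Outside this event, the idealized and real runs coincide. By (8), an output with gradient norm below $1/4$ can then occur only at level $K$.

Let $S_U$ be the event that every $k<K$ is opened by some query, and let $P_U$ be the law of the real run. We have shown that

$$\mathbb E_UP_U\big(\|\nabla f_U(\hat x)\|<1/4\big)\le\mathbb E_UP_U(S_U)+0.05 .\tag{9}$$

**Step 5: privacy prevents this.** Let $P^0$ be the law of the run when all clients hold the zero function. Under $P^0$, the queries are independent of $U$.

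A point that opens $k$ satisfies $\|\Pi_{k-1}x\|^2=z_k^2+\|\Pi_kx\|^2<9z_k^2$. For fixed $x$, given $u_1,\dots,u_{k-1}$, the cap bound shows that this has probability at most $2e^{-d/36}$. Conditioning successively on $u_1,u_2,\dots$ gives

$$\mathbb E_UP^0(S_U)\le\big(2Qe^{-d/36}\big)^{K-1}\le e^{-d(K-1)/72}.$$

Since $n\varepsilon^2\ge1$ and $n\delta\le1/20$, Lemma F.1 gives $P_U(S_U)\le e^{Cn\varepsilon^2}P^0(S_U)+0.15$ for each $U$. For large $C_2$, it follows that $\mathbb E_UP_U(S_U)\le0.2$. By (9), some $U$ has $\|\nabla f_U(\hat x)\|\ge1/4$ with probability at least $3/4$.

**Scaling.** Let $C_4$ bound both constants of Step 1. Apply the argument to $f(x)=(Lb^2/C_4)f_U(x/b)$, where $b^2=F/(LK)$. This function satisfies Assumption 3.1. With probability at least $3/4$, its squared gradient norm at the output is at least

$$\frac{LF}{16C_4^2K}\ge c\,\frac{d}{n\varepsilon^2}\,LF.\qquad∎$$
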